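# Sleeping Is Efficient for Global Problems: $O(1)$ Node-averaged Awake Complexity in Networks of Dimension Greater than One

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, Gmyr, and Pandurangan introduced the sleeping model and showed that a maximal independent set can be computed while the average node is awake for $O(1)$ rounds. For global tasks, such as leader election and spanning tree construction, the best general bound is $O(\log n)$, and the known logarithmic lower bounds use paths and rings.

We show that the logarithm disappears in networks of dimension greater than one. Suppose that, for a constant $d>1$, the network can be covered by $O(n/r^d)$ balls of radius $r$, for every $r$ up to a suitable power of $\log n$. This holds for square grids, expanders, hypercubes, and sensor fields that fill a square, and it places no restriction on degrees. On such networks, a randomized Monte Carlo algorithm in the sleeping CONGEST model *elects a leader and builds a rooted spanning tree with $O(1)$ expected node-averaged awake complexity*. For any fixed $\varepsilon>0$ it takes $O(Dn^{\varepsilon})$ rounds, provided the nodes know $d$, $n$, and an upper bound $D$ on the diameter. With unbounded messages, the same bounds hold on these networks for *every* graph problem.

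The condition $d>1$ is sharp. Randomized leader election has node-averaged awake complexity $\Omega(\log n)$ on the cycle, and $\Omega(\log\log n)$ on certain trees that are covered by $1+O(n/(r\log r))$ balls of radius $r$.

## 1 Introduction

Leader election, broadcast, and spanning tree construction are the basic global tasks of distributed computing. They take $\Omega(D)$ rounds on networks of diameter $D$ [13]. A typical node spends nearly all of this time waiting, and a battery-powered node can save energy by switching its radio off while it waits.

Chatterjee, Gmyr, and Pandurangan [6] formalized this in the *sleeping model*. They proved that a maximal independent set (MIS) can be computed with $O(n)$ expected awake rounds in total, and they suggested that other problems might also be solved efficiently under this measure. Constant averages were later obtained for approximate matching and vertex cover [10].

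For global problems, $O(\log n)$ awake rounds per node suffice [1, 3], and this is optimal on paths and rings [1, 3, 4]. The sensor networks that motivate the model usually occupy a region of the plane, however, and those lower bounds do not apply to them. We therefore ask:

> *On which networks can global problems be solved with $O(1)$ node-averaged awake complexity?*

### 1.1 Model and Complexity Measures

**Sleeping model.** The network is a connected graph $G$ with $n\ge4$ nodes. Nodes have distinct $O(\log n)$-bit IDs and private randomness, and they know $n$ and the round number. Each node chooses the rounds in which it is awake. A message crosses an edge only if both endpoints are awake. Messages have $O(\log n)$ bits in CONGEST and are unbounded in LOCAL.

**Complexity measures.** The *energy* of an execution is the number of awake rounds summed over all nodes. The *node-averaged awake complexity* is the energy divided by $n$. The *round complexity* counts all rounds. "With high probability" (whp) means with probability at least $1-n^{-2}$, and $\log$ denotes the binary logarithm.

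**Covering numbers.** For a multigraph $K$, let $|K|$ be its number of vertices and let $B(v,r)$ be the ball of radius $r$ around $v$. For real $r\ge0$, let $N_K(r)$ be the least number of balls of radius $r$ that cover $K$.

### 1.2 Our Contributions

Our main result is Theorem 1. For fixed $d\in(1,2]$ and $\varepsilon>0$, it gives a constant $\kappa$ and a CONGEST algorithm that whp builds a rooted spanning tree of any connected graph, with expected energy

$$O\Big(n+\max_{1\le r\le \log^{\kappa}n} r^{d}N_G(r)\Big).$$

Given an upper bound $D\le n$ on the diameter, the algorithm takes $O(Dn^\varepsilon)$ rounds. The choice $D=n$ is always available.

The node-averaged awake complexity is therefore $O(1)$ whenever

$$N_G(r)=O(n/r^d)\qquad\text{for }1\le r\le\log^\kappa n. \tag{1}$$

Condition (1) holds if all balls in this range have $\Omega(r^d)$ nodes. Indeed, a maximal set of nodes at pairwise distance more than $r$ is a cover, and its balls of radius $r/2$ are disjoint. Examples with $d=2$ include square grids, bounded-degree expanders, hypercubes, and complete binary trees. Another example is the unit disk graph of sensors in a square, if the square is divided into cells of side $1/3$ and every cell is occupied.

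Once the tree exists, a broadcast or an aggregation costs $O(1)$ awake rounds per node. In LOCAL the root can collect the entire input, so every problem has constant expected node-averaged awake complexity under (1) (Corollary 1). Theorem 2 shows that $n/r^d$ cannot be replaced in (1) by $n/r$, or even by $n/(r\log r)$.

| Result | Networks | Node-averaged awake complexity | Rounds |
|---|---|---|---|
| [3], deterministic | all | $O(\log n)$ | $\mathrm{poly}(n)$ |
| [1], randomized | all | $O(\log n)$ | $O(n\log n)$ |
| Theorem 1, randomized | satisfying (1) | $O(1)$ expected | $O(Dn^\varepsilon)$ |
| Theorem 2, randomized | cycles | $\Omega(\log n)$ expected | any |

*Table 1: Leader election and rooted spanning trees.*

The first two bounds in the table also hold for the worst node. Our upper bound concerns only the average, and its constants are large.

### 1.3 Comparison with Related Work

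Barenboim and Maimon [3] showed that a suitably labeled spanning tree solves every problem in the sleeping LOCAL model with $O(1)$ further awake rounds. They built such a tree in $O(\log n)$ awake rounds. Augustine, Moses, and Pandurangan [1] obtained the same bound for minimum spanning trees in CONGEST. Sublogarithmic bounds are known for local problems [2, 6, 7, 10]. We know of no earlier constant node-averaged bound for global problems under a growth assumption. In CONGEST, some problems, such as computing the diameter, need polynomial node-averaged energy on general graphs [8].

An $\Omega(\log n)$ node-averaged bound for *deterministic* leader election on rings follows from message complexity [3]. The randomized lower bounds of [1, 4] concern the worst node. Like their proofs, ours uses the independence of distant segments.

Several of our tools come from earlier work:

- Broadcasting in and merging depth-labeled trees are from [1, 3].
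- Clustering by random start times is due to Miller, Peng, and Xu [14]. Capped geometric start times appear in [9], and Lemmas 3 and 7 adapt arguments from [14, 15].
- Repeated contraction of such clusters to save energy is from Chang et al. [4, 5]. Our last phase follows their approach.
- Processing a sample and then discarding what it makes redundant is the idea behind the algorithm of Karger, Klein, and Tarjan [12] and the Pruning Lemma of [6]. Taking a union bound over cuts is standard in graph sampling [11].

The main new ingredient is a procedure that discards edges at constant average energy while nearly preserving covering numbers at all scales.

## 2 Challenges and High-level Overview

The known algorithms merge trees in $O(\log n)$ phases, and every phase wakes every node. Yet a tree only needs the nodes on the paths from its root to the outgoing edges still in use. Suppose there are about $N_G(r)$ trees of depth about $r$, and we keep $O(1)$ edges per tree. Then about $rN_G(r)$ nodes work at scale $r$, and under (1) this number decays polynomially in $r$. There are two obstacles to this plan.

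The first is deciding which edges to discard. In a graph of large girth, no edge can be seen locally to be redundant. We let a small sample of the edges grow temporary trees, then let a smaller sample grow them further, and so on. Everyone else wakes up at the end and discards the edges that lie inside one temporary tree. We cannot afford to find the components of a sample, because they might be long paths. We therefore use a clustering that may cut a small fraction of the sampled edges, and we prove that it also cuts few unsampled edges.

The second obstacle is that discarding edges can lower the dimension. A grid has a Hamiltonian path, and keeping only that path would restore the logarithmic cost. We show that every discarded edge either has a short detour or lies near a very small set of vertices. Adding that set to a cover shows that covering numbers are nearly preserved.

We alternate contraction and pruning at scales that grow doubly exponentially, so that the accumulated distortion is a small power of the current scale. Eventually only $n/\mathrm{polylog}\,n$ nodes remain at work, and each of them can afford polylogarithmic energy.

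## 3 The Sleeping Tree Algorithm

### 3.1 Operations on forests

We maintain a rooted spanning forest and a set $W$ of *live* nodes that is closed under taking parents. The other nodes are *dormant*. Every node knows its parent. A live node also knows its depth and the ID of its root, which serves as the ID of its tree. All live nodes have depth less than a commonly known *height bound* $h$.

Some edges between live nodes are designated as *links*. The *quotient* is the multigraph with a vertex for each tree and an edge for each link between different trees.

**Lemma 1.** *Each operation below takes $O(h)$ rounds and $O(1)$ awake rounds of each live node. Dormant nodes sleep throughout.*

1. *Sweep: roots send a message to the live nodes of their trees, endpoints of links exchange messages, and roots learn the minimum of values held by their live nodes.*
2. *Hook: some trees each choose a link to a tree that chooses none. Each choosing tree is re-rooted at its end of the link and attached through that link.*
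3. *Trim to $T\subseteq W$: nodes whose subtree contains no node of $T$ become dormant. At most $h|T|$ nodes stay live.*

*Trims can be undone in reverse order, each at the cost of the original trim. The returning nodes learn their current depth and root.*

*Proof.* In a broadcast, a node of depth $i$ listens in slot $i$ and transmits in slot $i+1$. A convergecast reverses the slots. These give sweeps and trims.

Suppose the tree of $u$ hooks through the link $uv$. A convergecast marks the path from $u$ to the root. Each marked node $x$ learns its new depth, $\mathrm{depth}(v)+1+\mathrm{depth}(u)-\mathrm{depth}(x)$, and takes its marked child as its parent; $u$ takes $v$. A broadcast along the old pointers then distributes the new root and updates the other depths.

Hooks change only the pointers of live nodes. To undo a trim, the nodes that were live just before it run a broadcast, using the slots given by their depths at that time. Each returning node hears the current root and depth of its parent. If a root itself was made dormant, its whole tree has remained unchanged. ∎

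Every operation below is given a time window of predetermined length, so a sleeping node always knows when to return.

### 3.2 Clustering

The first procedure runs on a quotient $K$. Its parameters are integers $b\ge2$ and $R\ge1$ and a set $S$ of *seed* vertices.

**Algorithm 1: Grow$(b,R,S)$**

1. Each vertex $u\notin S$ independently draws an integer $g_u$ with $\Pr[g_u\ge t]=(1-1/b)^t$ for $t=0,1,\dots$, and sets $\tau_u=\max\{R-g_u,0\}$. Seeds set $\tau_u=0$. A vertex is *early* if $\tau_u=0$.
2. The *center* of $v$ is the vertex $u$ that minimizes $(\tau_u+\mathrm{dist}_K(u,v),\mathrm{ID}(u))$ lexicographically. Vertices with the same center form a *cluster* and merge into one tree, rooted at the center's root.

If $u$ is the center of $v$, then $\mathrm{dist}_K(u,v)\le R$, and $u$ is also the center of every vertex on a shortest path from $u$ to $v$. Early vertices are their own centers.

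Step 2 can therefore be carried out in steps $t=0,\dots,R$. In step $t$, an unassigned vertex $v$ considers the centers of its already assigned neighbors, and also itself if $\tau_v=t$. If there is a candidate, it picks the one with the smallest ID, and it hooks unless it picked itself. This takes $O(R)$ operations and multiplies the height bound by $2R+1$.

### 3.3 Pruning

The second procedure has an integer parameter $a\ge100$ and a real parameter $\lambda\ge-1$. Define

$$y_0=2^a,\qquad y_{i+1}=y_i^2,\qquad I=\min\{i\ge 0: y_i^a\ge n^4\}.$$

Each vertex of the quotient $K$ comes with a *grade* in $\{0,\dots,I\}$. The *class* of an edge is the smaller grade of its endpoints.

**Algorithm 2: Prune$(a,\lambda)$**

1. Save the forest. For each $i$ with $k\le i<I$, every edge of class $k$ joins a sample $S_i$ independently with probability $p_{k,i}=y_k^{-\lambda}y_i^{-5}$. Declare all trees *active*.
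2. For each *level* $i=0,\dots,I-1$:
   - Trim to the endpoints of $S_i\cup\dots\cup S_{I-1}$.
   - Run Grow with $b=y_i$ and $R=y_i^2/4$ on the active trees and the edges of $S_i$ between them. The seeds are the trees containing a vertex of $K$ of grade greater than $i$.
   - A resulting tree stays active if its center is early. Otherwise it is *finished*.
3. Undo the trims. An edge of $K$ *survives* if its endpoints now have different roots.
4. Record the survivors and the edges used for hooking. Restore the saved forest.

In step 1, one endpoint of each edge tosses the coins and sends the at most $I=O(\log\log n)$ outcomes to the other. By induction, a vertex of grade greater than $i$ holds the root of an active tree at level $i$, so seeds can recognize themselves. A tree that becomes entirely dormant has no further sampled edges and cannot affect the execution. In the analysis it continues to toss its coins.

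A *sequence of passes* means repeated calls of Prune with the same $a$ and the same grades, each on the survivors of the previous call. Its *output* $K'$ is the spanning subgraph of $K$ that consists of all hook edges and the final survivors.

### 3.4 The main algorithm

Fix $d\in(1,2]$ and $\varepsilon>0$. Put $\gamma=(d-1)/6$ and choose an integer $A\ge\max\{100/\gamma^2,\,40/\varepsilon\}$. Define

$$a_j=A(j+1)^2,\qquad b_j=2^{\lceil(1+\gamma)^j\rceil},\qquad L_j=8^j,\qquad t_j=3\log b_j .$$

Let $L_*=\lceil160\ln n\rceil$ and $b_*=(4L_*)^{A+1}$. Let $J$ be the least index with $b_J\ge b_*$.

**Algorithm 3: SleepingTree**

*Phase 1 (sparsification).* Use $a=a_0$.

1. Each node independently draws a grade in $\{0,\dots,I\}$, which is at least $i$ with probability $y_i^{-a}$ for $1\le i\le I$.
2. Each node $v$ picks a node $\pi(v)$ of maximum grade in $B(v,1)$. Each picked node $u$ simulates an extra node $u^*$, the root of a star with leaves $\pi^{-1}(u)$. The star has the grade and ID of $u$.
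3. Take these stars as the forest and all edges of $G$ as links. Run a sequence of passes with $\lambda=2a,\,2a-\frac12,\dots,-\frac12$.
4. Let $H$ consist of the output edges and the edges $v\pi(v)$ with $\pi(v)\ne v$. Start afresh with singleton trees, all live, and the edges of $H$ as links.

*Phase 2 (shrinking).* For each *stage* $j=1,\dots,J$:

1. Run Grow$(b_j,b_jL_j,\emptyset)$.
2. Give every tree grade $0$ and run a sequence of $t_j$ passes of Prune$(a_j,0)$.
3. Keep only the output edges as links, and trim to their endpoints.

*Phase 3 (completion).*

1. Set $\rho=5Dn^{32/A}$. While $\rho\ge b_*^2$, run Grow$(b_*,b_*L_*,\emptyset)$ and replace $\rho$ by $4L_*\rho/b_*$.
2. For $2b_*^2$ sweeps, every tree forwards the smallest tree ID it has seen. A tree *wins* if it has seen none smaller than its own.
3. For $2b_*^2$ steps, every non-winning tree adjacent to a winning tree hooks onto one.
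4. Undo the trims of Phase 2.

Simulating the extra nodes in Phase 1 increases message sizes and energy by a constant factor.

## 4 Analysis

### 4.1 The Edge Pruning Lemma

The following lemma is the core of the analysis. Its hidden constants are absolute. For $0<\psi\le1$, write $\sigma(a,\psi)=4^a\psi^{-4/a}$.

**Lemma 2 (Edge Pruning Lemma).** *Run Prune$(a,\lambda)$ on a possibly random input with height bound $h$, live set $W$, and quotient $K$. Let $m_k$ be the expected number of edges of class $k$. Suppose that $\nu$ satisfies*

$$\mathrm E\,\big|\{u\in K:\mathrm{grade}(u)\ge i\}\big|\le\nu y_i^{-a}\qquad(0\le i\le I). \tag{2}$$

*(a) The expected number of survivors of class $k$ is at most $16m_k/y_k+\nu y_k^{\lambda-1}$.*

*(b) The expected energy is $O\big(\mathrm E|W|+h\sum_k m_ky_k^{-\lambda-1}\big)$, and the number of rounds is $O(hn^{24/a})$.*

*(c) The hook edges form a forest $\Phi$ in $K$ whose components have diameter at most $n^{16/a}$. For each $\psi\in(0,1]$ there is a random vertex set $Z$ with $\mathrm E|Z|\le2\nu\psi$ such that each component of $\Phi$ either has diameter at most $\sigma(a,\psi)$ or lies within $\Phi$-distance $\sigma(a,\psi)$ of $Z$.*

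The proof needs two auxiliary lemmas. Say that Grow *cuts* an edge if its endpoints get different centers that are not both early.

**Lemma 3.** *For any seed set, Grow$(b,R,S)$ cuts each edge with probability at most $4/b$.*

*Proof.* Fix an edge $xz$ and a non-seed $u$, and condition on all draws except $g_u$. If $u$ can be the center of $x$ at all, then there is an integer $\theta\ge0$ such that it is the center exactly when $g_u\ge\theta$.

Suppose $u$ is not early and $g_u\ge\theta+2$. Then $u$ starts at least two steps sooner than it needs to in order to win $x$. Distances to $x$ and $z$ differ by at most one, so $u$ also wins $z$. The probability that $u$ is not early and wins $x$ but not $z$ is thus at most

$$\Pr[\theta\le g_u\le\theta+1]\le(2/b)\Pr[g_u\ge\theta].$$

Remove the conditioning and sum over $u$. Since $x$ has exactly one center, the sum is at most $2/b$. Exchanging $x$ and $z$ gives the other $2/b$. ∎

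For an edge set $F$ and a vertex partition $\mathcal P$, let $F(\mathcal P)$ be the set of edges of $F$ between different parts.

**Lemma 4.** *Let $F$ be the edge set of a multigraph with $\alpha$ vertices. Let $S$ contain each edge of $F$ independently with probability $p$. Then every random partition $\mathcal P$, however it depends on $S$, satisfies*

$$\mathrm E|F(\mathcal P)|\le\big(3\alpha+2\,\mathrm E|S(\mathcal P)|\big)/p .$$

*Proof.* For a vertex set $X$, let $F(X)$ and $S(X)$ be the edges of $F$ and $S$ that leave $X$. Put $Y_X=\frac p2|F(X)|-|S(X)|$. Since $1-p+p/e\le e^{-p/2}$, we have $\mathrm E\,e^{Y_X}\le1$. Jensen's inequality gives

$$\mathrm E\max_XY_X\le\ln\sum_X\mathrm E\,e^{Y_X}\le\alpha\ln2 .$$

In every outcome, averaging $Y_X$ over all unions $X$ of parts of $\mathcal P$ shows that $\max_XY_X\ge\frac p4|F(\mathcal P)|-\frac12|S(\mathcal P)|$. Take expectations and use $4\ln2<3$. ∎

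*Proof of Lemma 2.* Let $\alpha_i$ be the number of active trees at the start of level $i$, where "level $I$" means the end of the loop. At level $i$, a non-seed is early with probability at most $e^{-y_i/4}\le y_i^{-2a}=y_{i+1}^{-a}$. Condition (2) bounds the number of seeds and also gives $\mathrm E|K|\le\nu$. Hence

$$\mathrm E\,\alpha_i\le2\nu y_i^{-a}\qquad(0\le i\le I). \tag{3}$$

*Part (a).* Call an edge of $K$ *pending* at level $i$ if it joins different active trees at the start of that level. A pending edge, sampled or not, is *cut at level $i$* if these two trees get different centers that are not both early. Every survivor is either cut at some level or pending at level $I$. An edge of class $k$ is not cut before level $k$, because until then both of its trees are seeds.

Fix $k\le i<I$, and condition on the input and on the samples and draws of the earlier levels. These determine the active trees and the set $F$ of pending edges of class $k$. They are independent of the coins for $S_i$, which so far have affected only which nodes are live.

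Partition the active trees as follows. Each cluster with a non-early center is one part, and all the remaining clusters together form one part. The edges between parts are exactly the cut edges. By Lemma 3, the expected number of sampled edges of $F$ that are cut is at most $4p_{k,i}|F|/y_i$. Apply Lemma 4, remove the conditioning, and use (3). The expected number of class-$k$ edges cut at level $i$ is at most

$$6\nu y_k^{\lambda}y_i^{5-a}+8m_k/y_i .$$

There are fewer than $n^2$ edges in total, so the expected number pending at level $I$ is at most $n^2\,\mathrm E\,\alpha_I\le2\nu y_I^{-a/2}$. Summing over levels bounds the expected number of class-$k$ survivors by

$$16m_k/y_k+12\nu y_k^{\lambda+5-a}+2\nu y_k^{-a/2}\le16m_k/y_k+\nu y_k^{\lambda-1}.$$

*Part (b).* Level $i$ multiplies the height bound by at most $y_i^2$. Since $\prod_{l<i}y_l\le y_i$, the height bound at the start of level $i$ is at most $hy_i^2$. After the trim at that level, at most $2hy_i^2\sum_{l\ge i}|S_l|$ nodes are live. They take part in $O(y_i^2)$ operations, including the next trim and its undoing.

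All other work costs $O(|W|)$. The energy is therefore $O(|W|+h\sum_l y_l^4|S_l|)$. Moreover,

$$\sum_ly_l^4\,\mathrm E|S_l|\le\sum_km_ky_k^{-\lambda}\sum_{l\ge k}y_l^{-1}\le2\sum_km_ky_k^{-\lambda-1}.$$

Level $i$ takes $O(hy_i^6)$ rounds, and $y_i<n^{4/a}$ for $i<I$. The last level dominates the sum, which gives the round bound.

*Part (c).* Hooks join different trees, so $\Phi$ is a forest. Let $\Delta_i$ be the largest diameter of its components at the start of level $i$. Then $\Delta_0=0$ and $\Delta_{i+1}+1\le y_i^2(\Delta_i+1)$, so $\Delta_i<y_i^2$. If $I\ge1$, this gives $\Delta_I<y_{I-1}^4<n^{16/a}$.

Given $\psi$, let $i\ge0$ be least with $y_i^{-a}\le\psi$. Then $y_i^2\le\sigma(a,\psi)$. If $i\ge I$, take $Z=\emptyset$. Otherwise let $Z$ contain one vertex from each tree active at level $i$, so that $\mathrm E|Z|\le2\nu\psi$ by (3). A final component either was finished before level $i$ or is a union of trees active at level $i$. These are the two cases in the statement. ∎

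**Lemma 5.** *Assume (2), and let $K'$ be the output of a sequence of $t$ passes. Then $\mathrm{dist}_{K'}\le n^{16/a}\,\mathrm{dist}_K$. For all $s\ge1$ and $\psi\in(0,1]$,*

$$\mathrm E\,N_{K'}\big(\sigma(a,\psi)s\big)\le\mathrm E\,N_K(s)+2t\nu\psi .$$

*Proof.* Each discarded edge has both endpoints in one component of the hook forest of some pass. This proves the first claim.

For the second, write $\sigma=\sigma(a,\psi)$, and let $Z$ be the union over all passes of the sets from Lemma 2(c). For each edge of $K$, either its endpoints are within $K'$-distance $\sigma$ of each other, or both are within $K'$-distance $\sigma$ of $Z$. Let $Z_0$ be the set of centers of an optimal radius-$s$ cover of $K$. From any vertex, follow a path of length at most $s$ in $K$ to $Z_0$, stopping at the first edge of the second kind. This shows that the vertex is within $K'$-distance $\sigma s$ of $Z_0\cup Z$. ∎

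### 4.2 The sparsification phase

From now on, hidden constants may depend on $d$ and $\varepsilon$. The next lemma holds for every connected graph.

**Lemma 6.** *Phase 1 takes $O(n^{24/A})$ rounds and $O(n)$ expected energy. The graph $H$ has $O(n)$ edges in expectation and satisfies $\mathrm{dist}_H\le5n^{16/A}\,\mathrm{dist}_G$. For all $s\ge1$ and $\psi\in(0,1]$,*

$$\mathrm E\,N_H\big(5\sigma(a_0,\psi)s\big)\le N_G(s)+O(\psi n).$$

*Proof.* Let $a=a_0=A$, and let $K$ be the quotient of the stars. Condition (2) holds with $\nu=y_0^an=O(n)$.

An edge of class $k<I$ has an endpoint $v$ with no node of grade greater than $k$ in $B(v,1)$. Writing $x=y_{k+1}^{-a}=y_k^{-2a}$, we get

$$m_k\le\sum_v\deg(v)(1-x)^{\deg(v)}\le n/x\le\nu y_k^{2a}.$$

The bound $m_I\le\nu y_I^{2a}$ is trivial.

Suppose that $m_k\le\nu y_k^\lambda$ for all $k$ before the pass with parameter $\lambda$. By Lemma 2, this pass has expected energy $O(n+\nu\sum_k1/y_k)=O(n)$. It leaves at most $17\nu y_k^{\lambda-1}\le\nu y_k^{\lambda-1/2}$ edges of class $k$ in expectation. By induction, the expected number of survivors after all $4a+2$ passes is at most $\sum_k\nu/y_k=O(n)$. Each pass contributes fewer than $n$ hook edges. The round bound follows from Lemma 2(b).

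Two leaves of one star are within distance $2$ in $H$. So two nodes whose stars are at distance $l$ in the output $K'$ are within distance $3l+2$ in $H$. Passing from $G$ to $K$ increases neither distances nor covering numbers. The remaining claims now follow from Lemma 5. ∎

### 4.3 Covering numbers under contraction

**Lemma 7.** *Let $g_u$ be finitely many independent draws as in Grow, and let $c_u$ be real numbers. Let $X$ count the indices $u$ for which $g_u-c_u$ is within $2b$ of the maximum. Then $\Pr[X>L]\le(31/32)^L$ for all integers $L\ge0$. In particular, $\mathrm EX\le32$.*

*Proof.* We may assume there are more than $L$ indices. Order them by decreasing $g_u-c_u$, breaking ties in a fixed way. Condition on the set of the first $L$ indices and on all other draws, and let $Y$ be the $(L+1)$-st value.

The first $L$ draws are now independent. Each is conditioned on $g_u\ge\theta_u$, for some integer $\theta_u\ge0$ with $\theta_u-c_u\ge Y$. By memorylessness, each exceeds $\theta_u+2b$ with probability $(1-1/b)^{2b+1}\ge1/32$. If any of them does, then $X\le L$. ∎

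**Lemma 8.** *Let $L\ge2$ be an integer, and let $K^+$ be the quotient after running Grow$(b,bL,\emptyset)$ on $K$.*

*(a) $\mathrm E|K^+|\le32N_K(b)+8e^{-L}|K|$.*

*(b) For $s\ge b^2$, $\ \mathrm E\,N_{K^+}(4Ls/b)\le N_K(s)+2e^{-L/32}|K|$.*

*Proof.* Write $R=bL$.

(a) Partition the vertices into $N_K(b)$ sets with pairwise distances at most $2b$ inside each set. A center $u$ in such a set $Q$ satisfies $\tau_u\le\tau_v+2b$ for all $v\in Q$. Hence $g_u\ge\max_{v\in Q}g_v-2b$ or $g_u\ge R-2b$. By Lemma 7, at most $32$ vertices of $Q$ satisfy the first condition in expectation. Each vertex satisfies the second with probability at most $e^{2-L}$.

(b) Call $v$ *crowded* if $B(v,R+b)$ has no early vertex and $B(v,b)$ meets more than $L$ clusters. Suppose $B(v,R+b)$ has no early vertex. The center $u$ of any vertex of $B(v,b)$ lies in $B(v,R+b)$. By the triangle inequality, $g_u-\mathrm{dist}(u,v)$ is within $2b$ of its maximum over that ball. Lemma 7 thus shows that $v$ is crowded with probability at most $e^{-L/32}$. A vertex is early with probability at most $e^{-L}$.

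Mark the crowded vertices, the early vertices, and the centers of the balls in an optimal radius-$s$ cover. From any vertex, take a path of length at most $s$ to the center of one of these balls, and split it into at most $\lceil s/b\rceil$ segments of length at most $b$. At the start of each segment, proceed as follows:

- If the current vertex is crowded, stop.
- If an early vertex lies within distance $R+b$, go to it and stop.
- Otherwise traverse the segment, which meets at most $L$ clusters.

We reach a marked vertex within $K^+$-distance $L\lceil s/b\rceil+b(L+1)\le4Ls/b$. The clusters that contain marked vertices therefore give the required cover. ∎

### 4.4 Node-averaged awake complexity

Let $K_j$ be the quotient at the start of stage $j$, with $n_j$ vertices and $e_j$ edges, and let $h_j$ be the height bound at that time. The index $J+1$ refers to the end of Phase 2. In particular, $K_1=H$. At most $2h_je_j$ nodes are live at the start of stage $j$.

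Put $P_k=b_1\cdots b_k$. In what follows, $o(1)$ refers to $k\to\infty$ and does not depend on $G$. The definitions give

$$P_k=b_k^{1+1/\gamma+o(1)},\qquad b_{k+1}=b_k^{1+\gamma+o(1)},\qquad h_{k+1}=\prod_{j=1}^{k}(2b_jL_j+1)=P_k\,b_k^{o(1)}. \tag{4}$$

Also, $P_{\lfloor k/2\rfloor}$ and every quantity of size $2^{\mathrm{poly}(k)}$ are $b_k^{o(1)}$.

Since $b_J=O(b_*^2)$, there is a constant $\kappa$ with $P_J\le\log^\kappa n$. Set

$$M=n+\max_{1\le r\le\log^\kappa n}r^dN_G(r).$$

The passes of stage $j$ satisfy (2) with $\nu_j=2^{a_j^2}\,\mathrm E\,n_{j+1}$.

**Lemma 9.** *For $1\le k\le J$, we have $\mathrm E\,n_{k+1}=O(Mb_k/P_k^d)$.*

*Proof.* For bounded $k$ this follows from $n_{k+1}\le n\le M$, so assume that $k$ is large. Put $\psi=P_k^{-2}$ and $\sigma_j=\sigma(a_j,\psi)$. Define loss factors

$$\mu_0=5\sigma_0,\qquad \mu_j=b_j\sigma_j\ \ (1\le j<k/2),\qquad \mu_j=4L_j\sigma_j\ \ (k/2\le j<k),$$

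and let $\mu$ be their product. We have $\sum_{j\ge0}1/a_j<2/A$ and $P_k\le b_k^{2/\gamma}$. Hence

$$\mu\le b_k^{o(1)}P_k^{16/A}\le b_k^{0.32\gamma+o(1)}\le b_k^{\gamma/3}\le b_k/b_{k-1}.$$

Define radii $s_0=P_k/\mu$, $s_1=\mu_0s_0$, and $s_{j+1}=\mu_js_j/b_j$ for $1\le j<k$. Then $1\le s_0\le\log^\kappa n$ and $s_k=b_k$. For $1\le j<k$,

$$s_j\ge b_jb_k/\mu\ge b_jb_{k-1}\ge b_j^2 .$$

We follow a cover through the stages. Lemma 6 gives $\mathrm E\,N_{K_1}(s_1)\le N_G(s_0)+O(\psi n)$. We claim that for $1\le j<k$,

$$\mathrm E\,N_{K_{j+1}}(s_{j+1})\le\mathrm E\,N_{K_j}(s_j)+\psi n+2t_j\nu_j\psi .$$

If $j<k/2$, then $s_{j+1}=\sigma_js_j$. The claim follows from Lemma 5, because contraction does not increase covering numbers.

If $j\ge k/2$, then $L_j\ge2^{3k/2}$ while $\ln(1/\psi)=O(2^k)$, so $8e^{-L_j/32}\le\psi$. Here $s_{j+1}=\sigma_j\cdot4L_js_j/b_j$, and the claim follows from Lemma 8(b) and then Lemma 5.

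Since $t_j\nu_j\le2^{\mathrm{poly}(k)}n$, summing over the stages gives

$$\mathrm E\,N_{K_k}(b_k)\le N_G(s_0)+b_k^{o(1)}\psi n\le M\mu^d/P_k^d+b_k^{o(1)}n/P_k^2=O(Mb_k/P_k^d).$$

Finally, apply Lemma 8(a) to stage $k$. Its error term is at most $\psi n$. ∎

**Lemma 10.** *The expected energy of Algorithm 3 is $O(M)$.*

*Proof.* We first bound the number of links. By Lemma 2(a), a pass of stage $k$ reduces an expected $m$ edges to at most $m/2+\nu_k$ survivors. It adds fewer than $n_{k+1}$ hook edges. With Lemma 9 this gives

$$\mathrm E\,e_{k+1}\le b_k^{-3}\,\mathrm E\,e_k+2\nu_k+t_k\,\mathrm E\,n_{k+1}=b_k^{-3}\,\mathrm E\,e_k+O(Mb_k^2/P_k^d).$$

We have $\mathrm E\,e_2\le \mathrm E\,e_1=O(n)$. Since $d\le2$, we also have $b_k^{-3}\,b_{k-1}^2/P_{k-1}^d\le\frac12\,b_k^2/P_k^d$. By induction,

$$\mathrm E\,e_{k+1}=O(Mb_k^2/P_k^d)\qquad(1\le k\le J).$$

In stage $j$, Grow runs $O(b_jL_j)$ operations on at most $2h_je_j$ nodes, which costs $O(h_{j+1}e_j)$. By Lemma 2(b), each pass has expected cost $O(h_{j+1}\,\mathrm E\,e_j)$. Thus stage 1 costs $O(n)$. By (4) and $d-1=6\gamma$, the expected cost of stage $k+1$ is

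$$O(t_{k+1}h_{k+2}\,\mathrm E\,e_{k+1})=O\big(M\,b_k^{3+\gamma+o(1)}P_k^{-6\gamma}\big)=O(M/b_k^2).$$

These costs sum to $O(M)$.

In the same way, the expected number of live nodes in Phase 3 is at most $2h_{J+1}\,\mathrm E\,e_{J+1}=O(M/b_J^2)$. The loop in that phase has $O(\log n)$ iterations, so steps 1–3 use $O(b_*L_*\log n+b_*^2)=O(b_J^2)$ operations. Their expected energy is $O(M)$.

Undoing the trims costs as much as performing them. Phase 1 costs $O(n)$ by Lemma 6. ∎

### 4.5 Correctness and round complexity

**Lemma 11.** *Algorithm 3 takes $O(Dn^\varepsilon)$ rounds. Whp it ends with a single spanning tree, of depth $O(Dn^\varepsilon)$.*

*Proof.* Contraction does not increase distances. By Lemmas 5 and 6, $K_{J+1}$ is connected and has diameter at most

$$5D\prod_{j\ge0}n^{16/a_j}\le5Dn^{32/A}=:\rho_0 .$$

So at the start of Phase 3, one ball of radius $\rho$ covers the quotient. Apply Lemma 8(b), together with Markov's inequality for the covering number minus one. Each iteration preserves this property except with probability $2ne^{-L_*/32}\le2n^{-4}$.

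Whp the quotient therefore has diameter less than $2b_*^2$ after the loop. In that case exactly one tree wins, and all others join it. By Lemma 1, undoing the trims gives every node its depth and the ID of the root.

Suppose the loop has $q$ iterations. Each divides $\rho$ by $(4L_*)^A$ and leaves it at least $1$, so $(4L_*)^{Aq}\le\rho_0$. Each multiplies the height bound by at most $(4L_*)^{A+2}$. The loop thus multiplies the height bound by at most

$$\rho_0^{1+2/A}=O(Dn^{36/A}).$$

The bound $h_{J+1}$, the further height factor from step 3, and the number of operations in Phase 3 are all polylogarithmic in $n$. Phases 1 and 2 take $n^{24/A}\,\mathrm{polylog}\,n$ rounds by Lemma 2(b). Since $A\ge40/\varepsilon$, the total is $O(Dn^\varepsilon)$ rounds.

Finally, a path to the root contains at most $h_{j+1}$ nodes that were made dormant by the trim ending stage $j$. These add only $\mathrm{polylog}\,n$ to the depth. ∎

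Lemmas 10 and 11 give the main theorem.

**Theorem 1.** *For every $d\in(1,2]$ and $\varepsilon>0$ there are a constant $\kappa$ and a randomized Monte Carlo algorithm in the sleeping CONGEST model with the following properties. Let $G$ be any connected $n$-node graph whose nodes know $n$ and an upper bound $D\le n$ on its diameter.*

- *Whp the algorithm builds a rooted spanning tree of depth $O(Dn^\varepsilon)$, in which every node knows its parent, its depth, and the ID of the root.*
- *It always ends within $O(Dn^\varepsilon)$ rounds.*
- *Its expected node-averaged awake complexity is $O\big(1+\frac1n\max_{1\le r\le\log^\kappa n}r^dN_G(r)\big)$. This is $O(1)$ under (1).*

**Corollary 1.** *Under (1) and the knowledge assumptions of Theorem 1, the following can be solved whp with $O(1)$ expected node-averaged awake complexity in $O(Dn^\varepsilon)$ rounds:*

1. *in CONGEST, leader election, broadcast, and computing the sum, minimum, or maximum of $O(\log n)$-bit inputs;*
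2. *in LOCAL, every problem for which valid outputs can be computed from the whole network and its inputs.*

*Proof.* The root is the leader. The other tasks need one convergecast and one broadcast. In LOCAL, as in [3], the convergecast carries the entire instance and the broadcast carries the solution. ∎

## 5 The Lower Bound in Dimension One

We now show that long paths are expensive in any network that contains them.

**Theorem 2.** *Let $n$ be sufficiently large, and consider a randomized algorithm in the sleeping LOCAL model, with any round complexity. Suppose that on the $n$-cycle it elects exactly one leader with probability at least $0.95$, for all port numberings and all distinct IDs from $\{1,\dots,n^4\}$. Let $G$ be an $n$-node graph containing vertex-disjoint paths with $\ell_1,\dots,\ell_p\ge100$ nodes, all of degree $2$ in $G$. Then, for some IDs and ports, the expected energy on $G$ is $\Omega(\sum_i\ell_i\log\ell_i)$.*

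*Proof.* Number the ports consistently along the cycle and along each path. Give every node an independent *tape*, consisting of its random bits and a uniform ID. The IDs are distinct with probability at least $1-n^{-2}$.

Define the *reach* $\Gamma_v(t)$ of a node $v$, starting from $\Gamma_v(0)=\{v\}$. If $v$ sleeps in round $t$, its reach does not change. If it is awake, then

$$\Gamma_v(t)=\bigcup_{u\in B(v,1)}\Gamma_u(t-1).$$

Sleeping neighbors are included because their silence carries information. By induction on $t$, changing the tapes or the graph outside $\Gamma_v(t)$ changes neither this set nor the state of $v$ after round $t$. So whether $\Gamma_v(t)\subseteq B(v,\ell)$ depends only on the tapes, degrees, ports, and edges in that ball.

*Growth of the reach.* On the cycle, let $f_\ell(t)=\Pr[\Gamma_v(t)\not\subseteq B(v,\ell)]$. By symmetry this does not depend on $v$. We claim that for positive integers $q,\ell$ with $3q\ell\le n/2$,

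$$f_{3q\ell}(t)\le2f_\ell(t-1)^q. \tag{5}$$

Suppose $z\in\Gamma_v(t)$ is at distance more than $3q\ell$ from $v$. Tracing back the first times at which nodes acquired $z$ gives a path from $v$ to $z$ on which every node other than $v$ had $z$ in its reach by time $t-1$. Consider the nodes of this path at distances $1,\,1+3\ell,\dots,1+3(q-1)\ell$ from $v$. Each is farther than $\ell$ from $z$, and their balls of radius $\ell$ are disjoint. Independence, and a union bound over the two directions, prove (5).

*The reach must become large.* We next show that $t_\ell=\min\{t:f_\ell(t)>1/2\}$ is finite for every $\ell\le\sqrt n$. Suppose not, and apply (5) with $q=\lfloor\sqrt n/30\rfloor$. With probability $1-o(1)$, every reach then stays within distance $n/10$ forever.

Take two opposite arcs of $\lfloor n/4\rfloor$ nodes. For each arc, consider the event that one of its nodes declares itself leader while its reach is within distance $n/10$. By rotational symmetry, each event has probability at least $0.95/4-o(1)$. The events depend on disjoint sets of tapes. So there are two leaders with probability at least $0.056-o(1)$, contradicting the success probability.

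*Counting awake rounds.* Let $9\ell\le\sqrt n$. Inequality (5) with $q=3$ gives $f_{9\ell}(t_\ell)\le1/4$, whereas $f_{9\ell}(t_{9\ell})>1/2$. With probability more than $1/4$, the reach of $v$ therefore first leaves $B(v,9\ell)$ during the interval $(t_\ell,t_{9\ell}]$. In that round $v$ is awake. These intervals are disjoint for $\ell=1,9,81,\dots$.

Now let $v$ lie in the middle third of the $i$-th path of $G$. For $9\ell\le\sqrt{\ell_i}$, its ball of radius $9\ell$ looks the same as in the cycle, so the event above has the same probability. After conditioning on distinct IDs, that probability is still at least $1/5$. Hence $v$ is awake $\Omega(\log\ell_i)$ times in expectation. Sum over these nodes and fix IDs that attain at least the average. ∎

**Corollary 2.** *Consider leader election algorithms that succeed with probability at least $0.95$ on all connected graphs. Their expected node-averaged awake complexity is*

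1. *$\Omega(\log n)$ on the cycle;*
2. *$\Omega(\log\log n)$ on some trees with $N_G(r)\le1+O(n/(r\log r))$ for all $r\ge2$;*
3. *$\Omega(\sqrt{\log n})$ on some trees with $N_G(r)=O(n/r^2)$ for $1\le r\le\sqrt{\log n}$.*

*Proof.* The first claim is immediate.

For the second, attach to one center $\lfloor n/(i^22^i)\rfloor$ paths of $2^i$ nodes, for each $8\le i\le\frac12\log n$. Attach all remaining nodes to the center as leaves. Then

$$N_G(r)\le1+\sum_{i>\log r}O\big(n/(i^2r)\big)=1+O\big(n/(r\log r)\big).$$

Theorem 2 gives energy $\Omega(\sum_in/i)=\Omega(n\log\log n)$.

For the third, attach one path of $\lfloor n/\sqrt{\log n}\rfloor$ nodes to the center of a star. Then $N_G(r)\le1+O(n/(r\sqrt{\log n}))$, and the energy is $\Omega(n\sqrt{\log n})$. ∎

The third example shows that condition (1) is needed for radii up to some power of $\log n$.

## 6 Conclusion

On networks of dimension greater than one, in the sense of (1), leader election and spanning tree construction need only constant expected average energy, as MIS does. With unbounded messages the same holds for every problem. The exponent one is the exact threshold.

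Three questions remain. First, our upper bound loses a small power of $r$ against $rN_G(r)$, and we do not know whether energy close to $\sum_{r\le D}N_G(r)$ is always achievable. Second, we do not know whether minimum spanning trees can be computed with constant average energy in CONGEST under (1). Third, our pruning procedure relies on sampling, and we do not know whether a deterministic algorithm can match Theorem 1.
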